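# Band-Limited Limits of Compactly Supported Orthonormal Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all $C^\infty$ limits, phase included, of real conjugate quadrature filters with $2n$ taps and $N$ vanishing moments, when $n\to\infty$ and $N/n\to\theta\in(0,1)$. They are the smooth filters that vanish for $|\xi-\pi|\le\arcsin\theta$. In particular, Meyer's wavelet with spectral gap $(-2\pi/3,2\pi/3)$ is a limit, in every Schwartz seminorm, of compactly supported orthonormal wavelets whose filters are asymptotically $2/\sqrt3$ times as long as Daubechies' filters with the same number of vanishing moments. No smaller factor suffices. For $\sqrt3/2<\theta<1$, the least variance of $|\psi|^2$ tends to $3\pi/(64\arccos\theta)$; for $\theta=1$ it tends to infinity.

## 1. Introduction

Among the orthonormal bases of $L^2(\mathbb R)$ of the form

$$\psi_{jk}(x)=2^{-j/2}\psi(2^{-j}x-k),\qquad j,k\in\mathbb Z, \tag{1.1}$$

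two families stand at opposite ends. The wavelets of Y. Meyer [2] are symmetric Schwartz functions whose Fourier transforms have compact support and vanish near the origin. The wavelets of I. Daubechies [1] have compact support. They come from filters with $2N$ taps, the fewest that allow $N$ vanishing moments.

The second family does not approach the first as $N$ grows. Its regularity does increase, like $\kappa N$ with $\kappa=1-\log_2\sqrt3\approx.2075$ (see [3], [4]). It is also observed in [1, subsection 4C] that the effective support is noticeably shorter than the true one. Nevertheless, C. K. Chui and J. Wang [5] proved that the uncertainty product $\Delta(\psi)\Delta(\hat\psi)$ tends to infinity, where

$$\Delta(f)^2=\inf_{x_0}\int dx\,(x-x_0)^2|f(x)|^2 . \tag{1.2}$$

Proposition 4.5 of [1] describes many more filters. With $2n$ taps and $N$ vanishing moments there are $n-N$ free parameters, together with a choice among the zeros of the filter. This freedom has been used to gain symmetry or regularity; see [6], [7], [8]. We ask how much of it is needed to keep the wavelets localized, and which limits then become possible.

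The closest earlier results known to us are the following. I. Ya. Novikov [9] built compactly supported wavelets of growing regularity for which the autocorrelation of the scaling function stays localized. The autocorrelation does not see the phase, and the localization of those wavelets themselves is recorded as open in [10]. E. A. Lebedeva [10] obtained wavelets whose uncertainty products converge to Meyer's, but with exponential decay in place of compact support. W. Lawton [11] showed that conjugate quadrature filters can be approximated uniformly by finite ones while keeping prescribed zeros. His theorem is qualitative, and does not tie the length to the number of vanishing moments.

We find the exact length required, for real filters and dilation 2. Let $n\to\infty$ and $N/n\to\theta\in(0,1)$. A $C^\infty$ filter $m$ is the limit, with all derivatives, of filters with $2n$ taps and $N$ vanishing moments if and only if

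$$m(\xi)=0\quad\text{for}\quad|\xi-\pi|\le\arcsin\theta . \tag{1.3}$$

For Meyer's filter with stop band $|\xi-\pi|\le\pi/3$, the threshold is $\theta=\sqrt3/2$, or about 15.5% more taps than in [1].

Any fixed percentage of extra taps is enough to reach some Meyer wavelet. For every $\varepsilon>0$ and all large $N$ we obtain orthonormal wavelets with $N$ vanishing moments, support width at most $(2+\varepsilon)N$, and $\lfloor(\kappa-\varepsilon)N\rfloor$ continuous derivatives. They converge to a symmetric Meyer wavelet in every Schwartz seminorm.

The best possible localization can also be computed. For $\sqrt3/2<\theta<1$,

$$\inf\Delta(\phi)^2\to\frac{\pi}{32\arccos\theta},\qquad \inf\Delta(\psi)^2\to\frac{3\pi}{64\arccos\theta}, \tag{1.4}$$

where $\phi$ is the scaling function. Thus 1% more taps allow $\Delta(\psi)\to1.02\ldots$, whereas $\Delta(\psi)\to\infty$ whenever $N/n\to1$.

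Section 2 contains the lower bounds. They rest on the observation that $(|m|^2)'$ is an incomplete polynomial in $\sin\xi$, in the sense of G. G. Lorentz [12]. For $n=N$ this is visible in Meyer's formula [1, (4.22)]. Section 3 contains the construction. The modulus is obtained with the help of a theorem of E. B. Saff and R. S. Varga [13], and most of the work goes into choosing the zeros so that the phase converges too. Section 4 passes from filters to wavelets.

## 2. Restrictions Imposed by Vanishing Moments

**2.A. Filters and wavelets.** By a *filter* we mean a $2\pi$-periodic $C^1$-function $m$ with

$$m(0)=1,\qquad m(-\xi)=\overline{m(\xi)},\qquad |m(\xi)|^2+|m(\xi+\pi)|^2=1 . \tag{2.1}$$

We put

$$\Phi(\xi)=\prod_{j\ge1}m(2^{-j}\xi),\qquad \Psi(\xi)=e^{i\xi/2}\,\overline{m(\tfrac12\xi+\pi)}\,\Phi(\tfrac12\xi), \tag{2.2}$$

and define $\phi,\psi$ by $\Phi(\xi)=\int dx\,e^{ix\xi}\phi(x)$ and $\Psi(\xi)=\int dx\,e^{ix\xi}\psi(x)$.

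For $1\le N\le n$, let $\mathcal F(n,N)$ be the set of filters that have a zero of order at least $N$ at $\pi$, and whose Fourier coefficients are carried by $2n$ consecutive integers. The corresponding $\psi$ has $N$ vanishing moments and support width at most $2n-1$.

Let $\mathcal W(n,N)$ be the subset for which the $\phi(\cdot-k)$ are orthonormal, so that (1.1) is an orthonormal basis. A filter in $\mathcal F(n,N)$ without zeros on $[-\pi/3,\pi/3]$ belongs to $\mathcal W(n,N)$; see [14, Section 6.3].

If $m\in\mathcal F(n,N)$, then $|m(\xi)|^2=M(\cos\xi)$ for a real polynomial $M$ such that

$$\begin{gathered}\deg M\le2n-1,\qquad M\ge0\text{ on }[-1,1],\qquad M(-1)=0,\quad M(1)=1,\\ M'\text{ is even and divisible by }(1-x^2)^{N-1}.\end{gathered} \tag{2.3}$$

Conversely, every such $M$ arises in this way, by Riesz's lemma [1, Lemma 4.2].

**2.B. The forced stop band.** We write

$$K=n-N,\qquad \ell=2n-1,\qquad a=2N-1,\qquad \delta=\arccos(a/\ell).$$

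Since $1-\cos\delta=2K/\ell$, the number $\delta$ is comparable to $(K/n)^{1/2}$, and $\ell\delta^2\ge4K$. In this section $C$ and $c$ are positive absolute constants. The first step of the next proof is the usual maximum principle for incomplete polynomials.

LEMMA 2.1. *Let $m\in\mathcal F(n,N)$ with $K\ge1$, and let $f=(|m|^2)'$. Then $|f|\le C\ell\delta$ on $\mathbb R$, and for $0<\xi\le\frac12\pi-\delta$,*

$$|f(\xi)|\le C\ell\delta\,\exp\Big\{-\int_\xi^{\pi/2-\delta}du\,\Big(\frac{a^2}{\sin^2u}-\ell^2\Big)^{1/2}\Big\}. \tag{2.4}$$

Proof: 1. By (2.3), $f(\xi)=\sin^a\xi\;Q(\sin^2\xi)$ with $\deg Q\le K$. Put $s=a/\ell$ and

$$H(t)=\operatorname{Re}\int_{s^2}^t\frac{du}{2u}\Big(\frac{u-s^2}{u-1}\Big)^{1/2},$$

where the root is cut along $[s^2,1]$ and tends to 1 at infinity. The periods of the integral are imaginary. Hence $H$ is harmonic off $\{0\}\cup[s^2,1]$, and it extends continuously by zero to $[s^2,1]$. It equals $\frac s2\log|t|+O(1)$ near $0$ and $\frac12\log|t|+O(1)$ near $\infty$.

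The subharmonic function $\frac a2\log|t|+\log|Q(t)|-\ell H(t)$ is therefore bounded above near $0$ and $\infty$. The maximum principle gives

$$|f(\xi)|\le L\,e^{\ell H(\sin^2\xi)},\qquad \xi\in\mathbb C, \tag{2.5}$$

where $L$ is the maximum of $|f|$ on $[\frac12\pi-\delta,\frac12\pi+\delta]$. For real $\xi$ this is the assertion, with $L$ in place of $C\ell\delta$.

2. It remains to show $L\le C\ell\delta$. If $\delta\ge1$, this follows from Bernstein's inequality. Otherwise let $|f(\xi_0)|=L$ with $|\xi_0-\frac12\pi|\le\delta$, and put $h=1/(\ell\delta)\le\delta/4$. On the disc $|\xi-\xi_0|\le h$, the gradient of $H(\sin^2\xi)$ has modulus

$$|\sin^2\delta-\cos^2\xi|^{1/2}/|\sin\xi|\le C\delta .$$

Thus $|f|\le CL$ on this disc. By Cauchy's estimate, $|f|\ge L/2$ on a real interval of length $ch$. The integral of $f$ over any interval has modulus at most 1, so $L\le C/h$. ∎

Since $|m(\pi\pm\xi)|^2=1-|m(\xi)|^2\le\int_0^\xi|f|$, we obtain the necessity of (1.3). If $N/n\to\theta\in(0,1]$ and $m_n\in\mathcal F(n,N)$, then

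$$m_n\to0\quad\text{uniformly on compact subsets of }\{|\xi-\pi|<\arcsin\theta\}. \tag{2.6}$$

Here and below, the case $K=0$ is covered by the inclusion $\mathcal F(n,n)\subset\mathcal F(n,n-1)$. We also need a version that is uniform in $N$.

LEMMA 2.2. *Let $m\in\mathcal F(n,N)$, $K\ge1$, $\varepsilon>0$, and suppose $\delta'=(1+\varepsilon)\delta\le\pi/6$. Then for $|\xi|\le\frac12\pi-\delta'$,*

$$\sum_{j\ge0}\big(1-|m(2^{-j}\xi)|^2\big)\le E:=C\varepsilon^{-1/2}\exp(-cK\varepsilon^{3/2}). \tag{2.7}$$

Proof: At $u=\frac12\pi-\delta-v$, the quantity under the root in (2.4) is at least $\ell^2\sin v\,\sin(2\delta+v)\ge c\ell^2v\delta$. Let $J(\xi)$ be the integral over $[0,\xi]$ of the right side of (2.4), and put $T=\ell\delta^2\ge4K$. Then

$$J(\tfrac12\pi-\delta')\le CT\int_\varepsilon^\infty dy\,e^{-cTy^{3/2}}\le C\varepsilon^{-1/2}e^{-cT\varepsilon^{3/2}} .$$

The function $J$ is convex and $J(0)=0$, so the sum in (2.7) is at most $2J(|\xi|)$. ∎

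**2.C. A lower bound for the spread.** A narrow transition band forces the wavelet to spread out, whatever the phase of the filter.

THEOREM 2.3. *For every $m\in\mathcal W(n,N)$,*

$$\Delta(\phi)^2,\ \Delta(\psi)^2\ \ge\ c\Big(\frac{n}{K+1}\Big)^{1/2}. \tag{2.8}$$

*If $K\to\infty$ while $\delta\le\delta_0$ for a fixed $\delta_0<\pi/6$, then, uniformly in $N$ and $m$,*

$$\Delta(\phi)^2\ge(1-o(1))\frac{\pi}{32\,\delta},\qquad \Delta(\psi)^2\ge(1-o(1))\frac{3\pi}{64\,\delta}. \tag{2.9}$$

Proof: 1. Let $F$ be $\Phi$ or $\Psi$. By orthonormality, $v(\xi)=(|F(\xi+2\pi k)|)_{k\in\mathbb Z}$ is a unit vector in $l^2$. Plancherel's formula gives

$$\Delta^2\ge\frac1{2\pi}\int_{\mathbb R}d\xi\,(|F|')^2=\frac1{2\pi}\int_Id\xi\,\|v'\|^2$$

for any interval $I$ of length $2\pi$. If $v(\xi_1)$ and $v(\xi_2)$ make an angle $\vartheta$, then $\int_{\xi_1}^{\xi_2}\|v'\|^2\ge\vartheta^2/(\xi_2-\xi_1)$.

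2. In the situation of Lemma 2.2,

$$|\Phi|^2\ge1-E\ \text{ for }|\xi|\le\pi-2\delta',\qquad |\Psi|^2\ge1-2E\ \text{ for }\pi+2\delta'\le|\xi|\le2\pi-4\delta' .$$

Assume $E\le\frac18$, and put $\vartheta=\frac12\pi-2\arcsin\sqrt{2E}$.

For $\Phi$, the dominant coordinate of $v$ changes from $k=0$ to $k=-1$ across $[\pi-2\delta',\pi+2\delta']$. For $\Psi$, it changes from $-1$ to $0$ across that interval, and from $0$ to $-2$ across $[2\pi-4\delta',2\pi+4\delta']$. The two intervals do not overlap and lie in one period. Each change involves an angle at least $\vartheta$. Hence

$$\Delta(\phi)^2\ge\frac{\vartheta^2}{2\pi}\,\frac1{4\delta'},\qquad \Delta(\psi)^2\ge\frac{\vartheta^2}{2\pi}\Big(\frac1{4\delta'}+\frac1{8\delta'}\Big).$$

The choice $\varepsilon=K^{-1/2}$ proves (2.9).

3. Taking for $\varepsilon$ a large absolute constant proves (2.8) when $(K+1)/n$ is small. In the remaining case, note that $\Phi$ vanishes at the odd multiples of $2\pi$, and $\Psi$ at the even ones. Thus $v(0)\perp v(2\pi)$, and $\Delta^2\ge1/16$. ∎

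## 3. Construction of Filters with a Prescribed Limit

In this section $N=N(n)$ satisfies $N/n\to\theta\in(0,1)$, and $m$ is a $C^\infty$ filter satisfying (1.3). We fix an integer $r\ge1$, put $R=6r+1$, and prove that the $C^r$-distance from $m$ to $\mathcal F(n,N)$ tends to zero. Constants may depend on the fixed data but not on $n$, and all statements are for large $n$.

**3.A. Reduction to model filters.** Let $0<b<\sqrt{1-\theta^2}$, $\alpha=\arccos b$ and $\beta=\pi-\alpha$. Let $\omega$ be a real polynomial with a zero of exact order $R$ at $-b$, such that

$$\omega(x)+\omega(-x)=\tfrac12\pi,\qquad 0<\omega<\tfrac12\pi\ \text{ on }(-b,b).$$

A *model filter* is a function $m_*=\mu e^{i\gamma}$, where $\gamma$ is real, odd and $C^\infty$ on $[-\beta,\beta]$, and

$$\mu(\xi)=\begin{cases}1,&|\xi|\le\alpha,\\ \sin\omega(\cos\xi),&\alpha\le|\xi|\le\beta,\\ 0,&\beta\le|\xi|\le\pi.\end{cases} \tag{3.1}$$

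LEMMA 3.1. *The filter $m$ is a $C^r$-limit of model filters.*

Proof: Put $\sigma=\arcsin\theta$. All derivatives of $m$ vanish at $\pi-\sigma$. A smooth cutoff therefore gives a function $f_0$ on $[0,\pi]$ that is close to $m$ in $C^r$, equals $m$ on $[0,\frac12\pi]$, and vanishes near $[\beta,\pi]$ for some $\beta\in(\frac12\pi,\pi-\sigma)$.

Let $u$ be smooth on $[0,\beta]$, zero near $0$, positive on $[\sigma,\beta)$, and equal to $(\beta-\xi)^R$ near $\beta$. Extend it by zero. The values of $-f_0/u$ on $[\sigma,\beta)$ form a null set in $\mathbb C$; choose a small $z\neq0$ outside it. Since $|f_0|=1$ on $[0,\sigma]$, the function $f=f_0+zu$ has no zeros in $[0,\beta)$.

Extend $f$ by $f(-\xi)=\overline{f(\xi)}$ and periodicity, and divide it by $(|f(\xi)|^2+|f(\xi+\pi)|^2)^{1/2}$. The result is close to $m$ in $C^r$. It has all the properties of a model filter, except that its function

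$$\omega(\cos\xi)=\arctan|f(\xi)/f(\pi-\xi)|$$

is only smooth on $[-b,b]$.

Write $\omega'=(b^2-x^2)^{R-1}v$, with $v$ smooth and even. Replace $v$ by a $C^r$-close even polynomial, normalized so that $\int_{-b}^b\omega'=\frac12\pi$, and integrate from $-b$. The positive function $\omega/(x+b)^R$ changes uniformly little, so all the conditions on $\omega$ persist. ∎

It thus suffices to approximate one model filter $m_*$, which we now fix.

**3.B. The modulus.** Call a sequence of polynomials of degree $O(n)$ *negligible* on a compact interval $I$ if it is $O(e^{-cn})$ there for some $c>0$. For polynomials $P$ of degree $O(n)$, the Bernstein–Walsh inequality gives

$$|P(z)|\le\exp\big(Cn\operatorname{dist}(z,I)^{1/2}\big)\max_I|P|. \tag{3.2}$$

A negligible sequence is therefore exponentially small, with each of its derivatives, on a fixed complex neighborhood of $I$.

Fix $b<b'<b''<\sqrt{1-\theta^2}$. The vanishing moments will come from the following cutoff.

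LEMMA 3.2. *There are $\eta>0$ and even polynomials $\chi=\chi_n$ of degree at most $2(1-2\eta)n$, divisible by $(1-x^2)^N$, such that $0\le\chi\le1$ on $[-1,1]$ and $1-\chi$ is negligible on $[-b'',b'']$.*

Proof: Choose $\theta_1>\theta$ with $\theta_1^2<1-b''^2$, and a small $\eta>0$ with $(1-2\eta)^2\theta_1>\theta$. We use the theorem of Saff and Varga [13] and von Golitschek [15]: a continuous function on $[0,1]$ that vanishes on $[0,\theta_1^2]$ is a uniform limit of polynomials $\sum_{j=s}^{D}a_jt^j$ with $s\ge\theta_1D$.

Approximating a ramp and squaring, we find one such polynomial $P$ with $0\le P\le1$ on $[0,1]$ and $P\ge1-\eta$ on $[1-b''^2,1]$. Put $k=\lfloor(1-2\eta)n/D\rfloor$ and

$$\chi(x)=\sum_{j\ge(1-2\eta)k}\binom kjP(t)^j(1-P(t))^{k-j},\qquad t=1-x^2 .$$

Its degree in $x$ is at most $2Dk$. Its order of vanishing at $t=0$ is at least $(1-2\eta)k\theta_1D\ge N$. Hoeffding's inequality for the binomial distribution gives $1-\chi\le e^{-2\eta^2k}$ on $[-b'',b'']$. ∎

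Next we approximate $\mu^2$ by a polynomial of low degree which is almost a perfect square near $x=b$. From now on let $k=\lfloor\eta n/2\rfloor$, and put

$$U(x)=\sum_{j\ge k(1+b)/2}\binom kj\Big(\frac{1+x}2\Big)^j\Big(\frac{1-x}2\Big)^{k-j}.$$

On $[-1,1]$ we have $0\le U\le1$ and $|U^{(j)}|\le k^j$. For $x\in[-1,1]$, and for complex $x$ near $b$,

$$|U(x)-\mathbf 1_{\{\operatorname{Re}x>b\}}|\le\exp\big(-\tfrac12k(\operatorname{Re}x-b)^2+Ck(\operatorname{Im}x)^2\big). \tag{3.3}$$

This follows from Hoeffding's inequality and from $|1\pm x|\le(1\pm\operatorname{Re}x)e^{C(\operatorname{Im}x)^2}$.

Let $S$ be the Taylor polynomial of degree $k$ of the entire function $\sin\omega$. On compact sets, $S-\sin\omega$ decays faster than any exponential in $n$. Define

$$A=U+(1-U)S,\qquad G(x)=\tfrac12+A(x)^2-A(-x)^2-\tfrac12\big[S(x)^2-S(-x)^2\big].$$

Then $\deg G\le2\eta n$ and $G(x)+G(-x)=1$. Since $\sin\omega(-x)=\cos\omega(x)$, we have, up to negligible terms,

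$$G(x)=A(x)^2\ \text{ on }[-\tfrac12b,1],\qquad G(x)=1-A(-x)^2\ \text{ on }[-1,\tfrac12b]. \tag{3.4}$$

It follows that $G\ge-Ce^{-cn}$ on $[-1,1]$, that $G$ is negligible on $[-1,-b']$, and that $G'$ is negligible on $[-1,-b']$ and on $[b',1]$.

Our candidate for (2.3) is $M_n=W/W(1)$, where

$$W(x)=\int_{-1}^xdt\,\Big[(G'(t)+\tau)\chi(t)+e^{-n}(1-t^2)^N+\sum_{i=1}^{J}c_i(1-t^2)^{n-i}\Big]. \tag{3.5}$$

Here $0<\tau\le1$, $J\le n-N$, and the $c_i$ are real with $\sum|c_i|\le e^{-n}$. The term $\tau\chi$ ensures positivity, and will also let us pair the zeros near $b$. The $c_i$ will create zeros at prescribed points.

*Choice of $\tau$.* Put $Y(x)=\int_{-1}^x\chi$. Since $G'(1-\chi)$ is negligible on $[-1,1]$, so is $W-G-\tau Y$, with constants independent of $\tau$, $J$ and the $c_i$. Hence there are $c_0>0$ and a disc $\Omega\subset\{\operatorname{Re}x>b/2\}$ centered at $b$, independent of these parameters, such that

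$$\begin{aligned}W&\ge\tau Y-e^{-2c_0n}&&\text{on }[-1,1],\\ |G'|&\le e^{-2c_0n}&&\text{on }[-1,-b'],\\ |W-A^2-\tau Y|+|Y-Y(0)-x|&\le e^{-2c_0n}&&\text{on }\Omega .\end{aligned}$$

We take $\tau=e^{-c_0n}$. On $[-1,-b']$ the integrand in (3.5) is then nonnegative, while on $[-b',1]$ we have $Y\ge\frac12(b''-b')$. So $W>0$ on $(-1,1]$, and $M_n$ satisfies (2.3). Also, $M_n-G$ is negligible on $[-1,1]$.

On $\Omega$ the function $W-A^2=\tau(Y(0)+x+o(1))$ has positive real part. Therefore

$$W=A^2+B^2\ \text{ on }\Omega,\qquad |B|\le C\tau^{1/2}, \tag{3.6}$$

where $B$ is holomorphic, and real on the real axis.

*Choice of the $c_i$.* Fix $X\ge2$ so large that $(2X+2)^{2(1-\eta)}\le e^{-2}(X^2-1)$. Let $Z\subset[X,X+1]$ be a fixed set of $J$ points. We claim that for $n\ge n_0(Z)$ the $c_i$ can be chosen so that $W$ vanishes on $Z$.

With all $c_i=0$, the polynomial (3.5) has degree at most $2(1-\eta)n+1$ and is bounded on $[-1,1]$. By Chebyshev's growth estimate it is $O(e^{-2n}(X^2-1)^n)$ on $Z$. On the other hand, for $x\in Z$,

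$$\int_{-1}^xdt\,(1-t^2)^{n-i}=-\frac{(1-x^2)^{n+1}}{2nx}\big[(1-x^2)^{-i}+o(1)\big].$$

The matrix $\big((1-x^2)^{-i}\big)_{x\in Z,\,1\le i\le J}$ is of Vandermonde type and is invertible. The linear system therefore has a solution with $\sum|c_i|\le C_Z\,ne^{-2n}\le e^{-n}$, as claimed.

Lemma 3.6 below provides sets $Z_1,Z_2,\dots$ that depend only on $X$, $\beta$ and $r$. We let $s(n)\to\infty$ so slowly that $n\ge n_0(Z_{s(n)})$, and make $M_n$ vanish on $Z_{s(n)}$. This completes the definition of $M_n$.

Write $\mu_n(\xi)=M_n(\cos\xi)^{1/2}$, and $d(\xi)=\beta-|\xi|$ for $|\xi|\le\pi$.

LEMMA 3.3. (a) *For each $\rho>0$ there is $c_1>0$ with the following property. If $d(\xi)\ge n^{-1/3}$ and $\big||\xi|-\alpha\big|\ge\rho/2$, then $M_n(\cos w)$ has no zeros in the disc $|w-\xi|\le4c_1d(\xi)$.*

(b) *$\mu_n\to\mu$ in $C^r$ on compact subsets of $(-\beta,\beta)$.*

(c) *Where $d\ge n^{-1/3}$, one has $|\mu_n^{(j)}|\le Cd^{R-j}$ for $j\le r$. Where $d\le n^{-1/3}$, one has $\mu_n\le Cn^{-R/3}$.*

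Proof: We show that, uniformly on the discs in (a),

$$M_n(\cos w)=\mu(w)^2(1+o(1)), \tag{3.7}$$

where $\mu(w)$ is the analytic continuation of $\mu$ from $\xi$. For small $c_1$, $|\mu(w)|$ is comparable to $d(\xi)^R$ on these discs.

Away from $\pm\beta$, (3.7) follows from (3.2)–(3.4). Near $\pm\beta$, and for small $c_1$, (3.3) gives $U(-\cos w)=O(\exp(-cn^{1/3}))$. By (3.4),

$$M_n(\cos w)=\sin^2\omega(\cos w)+O(\exp(-cn^{1/3})),$$

and the main term has modulus at least $cn^{-2R/3}$. This proves (3.7) and (a). Cauchy's estimates give (b) and the first part of (c) away from $\pm\alpha$.

Near $x=b$ on the real axis we have $A\ge\frac12$, and $M_n-A^2$ is negligible. Since $1-A=(1-U)(1-S)$, it suffices to check that $(U-\mathbf 1_{\{x>b\}})(1-\sin\omega)\to0$ in $C^r$ there. For $|x-b|\ge n^{-1/3}$, use (3.3) and Cauchy's estimates. For $|x-b|\le n^{-1/3}$, the derivatives up to order $r$ are $O(n^{r-(2R-r)/3})$, because $1-\sin\omega$ vanishes to order $2R$ at $b$.

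Finally, for $-1\le x\le-b+n^{-1/3}$, (3.4) gives

$$M_n(x)\le C(1-U(-x))\,|x+b|^{2R}+Ce^{-cn}.$$

By (3.3) this is $O(n^{-2R/3})$. ∎

**3.C. The phase.** The degree of $M_n$ is odd. For each zero $x_j$, counted with multiplicity, choose $\zeta_j$ with $\cos\zeta_j=x_j$, in such a way that the family $\{\zeta_j\}$ is invariant modulo $2\pi$ under $\zeta\mapsto-\bar\zeta$. Then

$$m_n(\xi)=e^{i\xi/2}\prod_j\frac{\sin\frac12(\zeta_j-\xi)}{\sin\frac12\zeta_j} \tag{3.8}$$

belongs to $\mathcal F(n,N)$, and $|m_n|=\mu_n$. On $(-\pi,\pi)$ we have $m_n=\mu_ne^{i\gamma_n}$, where $\gamma_n$ is odd and

$$\gamma_n'=\frac12+\sum_jp_{\zeta_j},\qquad p_\zeta(\xi)=\frac1{4i}\Big[\cot\frac{\xi-\zeta}2-\cot\frac{\xi-\bar\zeta}2\Big].$$

The zeros at $x=-1$ contribute nothing to this sum. The others fall into *blocks*, each consisting of one real zero with $|x|>1$ or of a conjugate pair. A block $\nu$ admits two choices of its $\zeta$'s, and these contribute $q_\nu$ and $-q_\nu$ for a real even function $q_\nu$. Thus

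$$\gamma_n'=\tfrac12+\sum_\nu\epsilon_\nu q_\nu , \tag{3.9}$$

where the signs $\epsilon_\nu=\pm1$ are at our disposal.

We choose the signs in three stages. The blocks near $b$ will cancel one another. The other blocks outside $Z_{s(n)}$ will have a locally bounded sum. The points of $Z_{s(n)}$ will then correct that sum to the desired value.

LEMMA 3.4. *There are $\rho>0$ and discs $D_n$, centered at $\alpha$ and with radii in $[\rho,2\rho]$, with the following property. The blocks contained in $\cos(D_n)$ can be given signs so that their total contribution to (3.9) tends to zero in $C^r(\mathbb R)$.*

Proof: 1. We regard $A$ and $B$ as functions of $w$, through $x=\cos w$. Take $\rho$ so small that the cosine maps the disc $|w-\alpha|\le11\rho$ injectively into $\Omega$. On this disc $|A|\le C\exp(Cn\sqrt\rho)$ by (3.2), and at its center $A\to1$.

We use the following consequence of Cartan's minimum modulus theorem [16, Lecture 11]. If $f$ is holomorphic in $|z|\le11\rho$ and $f(0)=1$, then $|f|\ge(\max|f|)^{-C}$ on some circle about $0$ with radius in $[\rho,2\rho]$, where $C$ is absolute.

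Let $D_n$ be the disc bounded by such a circle for $A$. Put $\lambda=\exp(C_1n\sqrt\rho)$, with $C_1$ large and independent of $\rho$. Then $|A|,|A'|\le\lambda$ for $|w-\alpha|\le3\rho$, and $|A|\ge2/\lambda$ on $\partial D_n$. Hence $|A|\ge1/\lambda$ on the annulus of half-width $\lambda^{-2}$ about $\partial D_n$. We now fix $\rho$ so small that $\tau^{1/2}\lambda^{2r+5}\to0$.

2. By (3.6), $W=(A+iB)(A-iB)$. Neither factor vanishes on the annulus or at real points of $D_n$, and the zeros of the two factors are conjugate. Each block in $\cos(D_n)$ thus corresponds to one zero $\zeta\in D_n$ of $A+iB$. For this block we choose $\zeta$ and $-\bar\zeta$. The total contribution is $T(\xi)+T(-\xi)$, where $T=\sum_\zeta p_\zeta$.

3. The meromorphic function

$$\Theta=\frac1{2i}\Big[\frac{(A+iB)'}{A+iB}-\frac{(A-iB)'}{A-iB}\Big]=\frac{AB'-A'B}{A^2+B^2}$$

is $O(\tau^{1/2}\lambda^3)$ on the annulus. For real $\xi$ with $|\xi-\alpha|\le\pi$, choose a concentric circle $\Gamma$ in the annulus at distance at least $\frac12\lambda^{-2}$ from $\xi$. The residue theorem gives

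$$T(\xi)=\mathbf 1_{\{\xi\text{ inside }\Gamma\}}\Theta(\xi)+\frac1{4\pi i}\oint_\Gamma dw\,\Theta(w)\cot\frac{\xi-w}2 .$$

The integral and its first $r$ derivatives are $O(\tau^{1/2}\lambda^{2r+5})$. At real points inside $\Gamma$, the denominator $A^2+B^2$ is bounded below and the derivatives of $A$ grow at most polynomially in $n$. So $\Theta$ and its first $r$ derivatives are $O(n^C\tau^{1/2})$ there. ∎

Set aside one copy of each zero in $Z_{s(n)}$. Let $g_n$ be the right side of (3.9) with these blocks omitted.

LEMMA 3.5. *The signs occurring in $g_n$ can be chosen so that*

$$|g_n^{(j)}|\le Cd^{-j-2}\qquad\text{for }0\le j\le r,\quad d\ge n^{-1/3}. \tag{3.10}$$

Proof: 1. We use the rounding argument of J. Beck and T. Fiala [17]. Suppose that $a_{\nu h}\in[-1,1]$, where $\nu$ runs over a finite set and $h=1,2,\dots$. Then there are signs with

$$\Big|\sum_\nu\epsilon_\nu a_{\nu h}\Big|\le2h\quad\text{for all }h. \tag{3.11}$$

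To see this, start with all $\epsilon_\nu=0$. While exactly $p\ge1$ of the $\epsilon_\nu$ lie in $(-1,1)$, move these along a line that keeps the first $p-1$ sums fixed, until one of them reaches $\pm1$. The $h$-th sum remains zero until at most $h$ variables are free. Afterwards it changes by at most $2h$.

2. Keep the signs from Lemma 3.4, and consider the remaining blocks of $g_n$. In Lemma 3.3(a), decrease $c_1$ so that $4\pi c_1<\rho/2$. For $d(\xi)\ge n^{-1/3}$, the disc $|w-\xi|\le4c_1d(\xi)$ is then either free of zeros of $M_n(\cos w)$ or contained in $\pm D_n$. In both cases the remaining $q_\nu$ have no poles in it. They are therefore bounded by $C/d(\xi)$ on the concentric disc of radius $3c_1d(\xi)$.

Put $d_l=(1-c_1)^l\beta$ and $\xi_l=\beta-d_l$, for those $l\ge0$ with $d_l\ge n^{-1/3}$. Expand

$$q_\nu(\xi_l+3c_1d_lz)=\sum_{i\ge0}a_{\nu,l,i}\,z^i,\qquad |a_{\nu,l,i}|\le C/d_l .$$

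The coefficients are real. Order the pairs $(l,i)$ by increasing $l+i$, and apply (3.11) to the numbers $d_la_{\nu,l,i}/C$. We obtain signs with

$$\Big|\sum_\nu\epsilon_\nu a_{\nu,l,i}\Big|\le C(l+i+1)^2/d_l .$$

On $[\xi_l,\xi_l+c_1d_l]$ we have $|z|\le\frac13$. There the $j$-th derivative of $\sum\epsilon_\nu q_\nu$ is at most $C(l+1)^2d_l^{-j-1}\le Cd^{-j-2}$. These intervals and their reflections cover $\{d\ge n^{-1/3}\}$. Adding the contribution from Lemma 3.4 gives (3.10). ∎

A real zero $x>1$ contributes $\pm q_x$ to (3.9), where

$$q_x(\xi)=\frac{\sqrt{x^2-1}}{2(x-\cos\xi)}=\frac12+\sum_{j\ge1}y^j\cos j\xi,\qquad y=x-\sqrt{x^2-1}.$$

Let $\mathcal E$ be the Banach space of real even functions in $C^{r-1}[-\beta,\beta]$.

LEMMA 3.6. *There are finite sets $Z_s\subset[X,X+1]$ such that, for every $f\in\mathcal E$, the distance from $f$ to the set of sums $\sum_{x\in Z_s}\pm q_x$ tends to zero as $s\to\infty$.*

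Proof: Let $\mathcal G$ be the closed additive subgroup of $\mathcal E$ generated by the $2q_x$, $X<x<X+1$. It contains $2\lfloor t/h\rfloor(q_{x+h}-q_x)$ for small $h$, and hence every real multiple of $\partial_xq_x$. So it contains the closed linear span of these derivatives.

By analyticity in $y$, a continuous functional that annihilates all the $\partial_xq_x$ annihilates every $\cos j\xi$ with $j\ge1$. These cosines span a dense subspace of $\mathcal E$: since $\beta<\pi$, each element of $\mathcal E$ has an even periodic $C^{r-1}$ extension of mean zero. Thus $\mathcal G=\mathcal E$.

Let $f_1,f_2,\dots$ be dense in $\mathcal E$. For each $s$ there are finitely many points $x_i$ and an integer $L$ such that each of $f_1,\dots,f_s$ is within $1/s$ of a sum $\sum2k_iq_{x_i}$, with integers $|k_i|\le L$. Form $Z_s$ by replacing each $x_i$ with $2L$ distinct points very close to it. Giving the sign $+$ to $L+k_i$ of these points, and $-$ to the others, reproduces that sum within $1/s$. ∎

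We can now prove the main result of this section.

THEOREM 3.7. *Let $n\to\infty$ and $N/n\to\theta\in(0,1)$, and let $m$ be a $C^\infty$ filter. There exist $m_n\in\mathcal F(n,N)$ with $m_n^{(j)}\to m^{(j)}$ uniformly for every $j$ if and only if $m(\xi)=0$ for $|\xi-\pi|\le\arcsin\theta$. This condition is necessary even for convergence in $L^2$.*

Proof: Necessity is (2.6). For sufficiency, it is enough to prove that $\operatorname{dist}_{C^r}(m_*,\mathcal F(n,N))\to0$ for each $r$ and each model filter $m_*$. One then applies Lemma 3.1 and lets $r$ increase slowly with $n$. In turn, it is enough to find, within any subsequence, a further subsequence along which this distance tends to zero.

By (3.10) and the Arzelà–Ascoli theorem, we may assume that $g_n\to g$ in $C^{r-1}$ on compact subsets of $(-\beta,\beta)$. The limit is even, and $|g^{(j)}|\le Cd^{-j-2}$ for $j<r$.

Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and take a small $t>0$. By Lemma 3.6 we can give the zeros in $Z_{s(n)}$ signs such that their contribution to (3.9) converges in $\mathcal E$ to

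$$\gamma'-\vartheta(d/t)\,g .$$

This determines $m_n$. We compare it with $m_*$ on three regions.

(i) On $\{d\ge2t\}$ we have $\gamma_n'\to\gamma'$ in $C^{r-1}$, and $\gamma_n(0)=\gamma(0)=0$. By Lemma 3.3(b), $m_n\to m_*$ in $C^r$ there.

(ii) On $\{n^{-1/3}\le d\le2t\}$ we have $|\gamma_n^{(j)}|\le Cd^{-j-1}\le Cd^{-2j}$ for $1\le j\le r$ and large $n$, with $C$ independent of $t$. By Lemma 3.3(c), $|m_n^{(j)}|\le Cd^{R-2j}\le Ct$ for $j\le r$.

(iii) The set $\{d\le n^{-1/3}\}$ is an arc about $\pi$ whose length is bounded below. On it $|m_n|\le Cn^{-R/3}$, while $|m_n^{(2j)}|\le n^{2j}$ by Bernstein's inequality. The Landau–Kolmogorov inequality gives $|m_n^{(j)}|\le Cn^{j-R/6}\to0$ for $j\le r$.

Also $|m_*^{(j)}|\le Ct$ on $\{d\le2t\}$ for $j\le r$. Hence $\limsup\operatorname{dist}_{C^r}(m_*,\mathcal F(n,N))\le Ct$ along our subsequence. The subsequence does not depend on $t$, and $t$ is arbitrary. ∎

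## 4. Compactly Supported Wavelets that Stay Localized

**4.A. Convergence to Meyer wavelets.** Let $m$ be a $C^\infty$ filter, and let $|\xi-\pi|\le\sigma$ be the largest interval about $\pi$ on which it vanishes. If $\sigma\ge\pi/3$, we call $m$ a *Meyer filter*. Every $\sigma\in[\pi/3,\pi/2)$ occurs with $m\ge0$. In that case $\phi$ is even and $\psi$ is symmetric about $\frac12$.

We say that $f_n\to f$ *in every Schwartz seminorm* if, for all $i$ and $j$, the $f_n$ are eventually $C^j$ and $\sup_x(1+|x|)^i|f_n^{(j)}(x)-f^{(j)}(x)|\to0$.

THEOREM 4.1. *Let $m$ be a Meyer filter with associated $\sigma$, $\phi$, $\psi$. Let $n\to\infty$ and $N/n\to\theta\in(0,1]$.*

(a) *If $\theta\le\sin\sigma$, then for large $n$ there are $m_n\in\mathcal W(n,N)$ such that $\phi_n\to\phi$ and $\psi_n\to\psi$ in every Schwartz seminorm.*

(b) *If $\theta>\sin\sigma$, no choice of $m_n\in\mathcal F(n,N)$ gives $\psi_n\to\psi$ in $L^2$.*

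Proof: (a) Take the $m_n$ of Theorem 3.7. Since $|m|=1$ on $[-\pi/3,\pi/3]$, they eventually belong to $\mathcal W(n,N)$.

Define even $2\pi$-periodic functions $w$ and $h$ by

$$\begin{aligned}w(\xi)&=1,& h(\xi)&=\xi&&\text{for }0\le\xi<\tfrac23\pi,\\ w(\xi)&=\tfrac3{4\pi}(\pi-\xi),& h(\xi)&=\tfrac43\pi&&\text{for }\tfrac23\pi\le\xi\le\pi .\end{aligned}$$

One checks on each of the two intervals that $2w(\xi)h(\xi)\le h(2\xi)$. Telescoping gives

$$\prod_{j\ge1}w(2^{-j}\xi)\le\min\Big(1,\frac{4\pi}{3|\xi|}\Big),\qquad\xi\notin2\pi\mathbb Z .$$

Fix integers $i,s\ge1$. On $|\xi-\pi|\le\pi/3$, each derivative of $m_n$ tends uniformly to zero. Moreover, $m_n$ eventually vanishes to order $s+i$ at $\pi$. Taylor's formula therefore gives, for large $n$ and all $\xi$,

$$|m_n|\le w^s,\qquad |m_n^{(\nu)}|\le Cw^s\quad(1\le\nu\le i).$$

When the product (2.2) is differentiated $i$ times, each term has at most $i$ differentiated factors. Hence

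$$|\Phi_n^{(i)}(\xi)|\le C\Big(\sum_{j\ge1}2^{-j}\Big)^i\prod_{j\ge1}w(2^{-j}\xi)^s\le C(1+|\xi|)^{-s},$$

with $C$ independent of $n$. The final bound extends to $\xi\in2\pi\mathbb Z$ by continuity, and also holds for $i=0$.

Since $|\Phi_n-\Phi|\le|\xi|\,\|m_n'-m'\|_\infty$, these uniform bounds imply that $(1+|\xi|)^s(\Phi_n-\Phi)^{(i)}\to0$ uniformly, for all $i$ and $s$. The same follows for $\Psi_n$ from (2.2). Fourier inversion proves (a).

(b) By (2.6), $|\Psi_n(\xi)|\le|m_n(\frac12\xi+\pi)|\to0$ for $|\xi|<2\arcsin\theta$. On this interval $|\Psi(\xi)|=|m(\frac12\xi+\pi)|$, which does not vanish identically there. ∎

**4.B. Regularity.** When $N/n$ is close to 1, almost all the regularity of the wavelets in [1] survives, however the free parameters are used. The pairing of consecutive factors in the next proof comes from [3], [4].

PROPOSITION 4.2. *Let $m\in\mathcal F(n,N)$ with $N<n$, and let $\delta$ be as in subsection 2B. Then $\phi,\psi\in C^k$ for every integer $0\le k\le\kappa N-3n\delta-C\log n$, where $C$ is absolute.*

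Proof: The integrand in (2.4) is at least $a\cot u-\ell\sin\delta$. The latter expression is nonpositive on $[\frac12\pi-\delta,\frac12\pi]$. Lemma 2.1 therefore gives $|f(\xi)|\le C\ell e^{\pi\ell\delta/2}\sin^a\xi$ on $[0,\frac12\pi]$. After integration,

$$|m(\xi)|\le\Lambda\,|\cos\tfrac12\xi|^Nq(\xi)^N,\qquad \Lambda^2=C\ell e^{\pi\ell\delta/2}\ge1 .$$

Here $q$ is even and $2\pi$-periodic, with $q=1/\cos\frac12\xi$ on $[0,\frac12\pi]$ and $q=2\sin\frac12\xi$ on $[\frac12\pi,\pi]$.

We have $q\le\sqrt3$ on $[0,\frac23\pi]$, and $q(\xi)q(2\xi)\le3$ on $[\frac23\pi,\pi]$. Indeed, on $[\frac23\pi,\frac34\pi]$ this product equals $8y(1-y^2)$ with $y=\cos\frac12\xi\le\frac12$, and on $[\frac34\pi,\pi]$ it is at most $2\sqrt2$. Grouping the factors singly or in pairs gives $\prod_{j=1}^Jq(2^{-j}\xi)\le2\cdot3^{J/2}$.

Take $2^{J-1}\le|\xi|<2^J$. Since $|\Phi|\le1$ and $\prod_{j=1}^J|\cos(2^{-j-1}\xi)|\le C/|\xi|$, we obtain

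$$|\Phi(\xi)|\le C_n(1+|\xi|)^{-\kappa N+\log_2\Lambda}.$$

Finally, $\log_2\Lambda\le3n\delta+C\log n$. ∎

Take $\theta$ close to 1 and $n=\lceil N/\theta\rceil$. Applying Theorem 4.1 to a nonnegative Meyer filter with $\sigma=\arcsin\theta$, and using Proposition 4.2, we obtain the following.

COROLLARY 4.3. *For every $\varepsilon\in(0,\kappa)$ and all large $N$, there are real orthonormal wavelets $\psi_N\in C^{\lfloor(\kappa-\varepsilon)N\rfloor}$, with $N$ vanishing moments and support width at most $(2+\varepsilon)N$, that converge in every Schwartz seminorm to a symmetric Meyer wavelet.*

**4.C. The least spread.** The construction also shows that the constants in (2.9) cannot be improved.

THEOREM 4.4. *Let $n\to\infty$ and $N/n\to\theta$, with $\sqrt3/2<\theta<1$. Then*

$$\inf_{\mathcal W(n,N)}\Delta(\phi)^2\to\frac{\pi}{32\arccos\theta},\qquad \inf_{\mathcal W(n,N)}\Delta(\psi)^2\to\frac{3\pi}{64\arccos\theta}.$$

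*A single sequence of filters attains both limits.*

Proof: Put $\delta_*=\arccos\theta<\pi/6$. The lower bounds are (2.9).

For the upper bounds, let $u$ be smooth and nondecreasing on $[0,\pi]$, with $u=0$ on $[0,\frac12\pi-\delta_*]$ and $u(\xi)+u(\pi-\xi)=\frac12\pi$. Then $m(\xi)=\cos u(|\xi|)$, $|\xi|\le\pi$, is a Meyer filter with $\sin\sigma\ge\theta$.

For $\xi\ge0$, the function $\Phi$ equals $\cos u(\frac12\xi)$ up to $2\pi$ and vanishes afterwards. The function $e^{-i\xi/2}\Psi$ equals $\sin u(\frac12\xi)$ up to $\pi+2\delta_*$, then $\cos u(\frac14\xi)$ up to $4\pi$, and vanishes afterwards. Both functions are even. Using the symmetry of $u$, we find

$$\Delta(\phi)^2=\frac1{4\pi}\int_0^\pi d\xi\,u'^2,\qquad \Delta(\psi)^2=\frac3{8\pi}\int_0^\pi d\xi\,u'^2 .$$

Let $u$ approach, in $H^1$, the function that rises linearly across $[\frac12\pi-\delta_*,\frac12\pi+\delta_*]$. The integral then tends to $\pi^2/(8\delta_*)$. For each $u$, Theorem 4.1 provides filters in $\mathcal W(n,N)$ whose spreads converge to the displayed values. A diagonal choice finishes the proof. ∎

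*Remarks.* 1. Suppose $n\to\infty$ and $N/n\to\theta\in(0,1]$. Then the uncertainty products of $\phi$ and $\psi$ can be kept bounded if and only if $\theta<1$. One direction is Theorem 4.1. The other follows from (2.8), because $|\Phi|,|\Psi|\le1$ bounds the frequency spreads from below.

2. For $n=N$, (2.8) gives $\Delta(\psi)\ge cN^{1/4}$, however the zeros are chosen. By contrast, the wavelets of Corollary 4.3 converge uniformly to a Schwartz function. Their effective supports in the sense of [1], where $|\psi_N|\ge.01\|\psi_N\|_\infty$, therefore stay in a fixed interval.

3. The construction gives no rate of convergence, since it uses compactness and Lemma 3.6. The lower bound (2.9) also holds when $K\to\infty$ with $K=o(N)$, but we have matched it only when $N/n$ has a limit in $(\sqrt3/2,1)$. We make no claim about the particular filters of [9].
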